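# Learning Mixtures of Gaussians One Projection at a Time

Claude

*Autonomous unpublished manuscript*

## Abstract

The algorithm of Kalai, Moitra and Valiant for learning a mixture of two Gaussians rests on a reduction to one dimension. Given an isotropic mixture in $\mathbf R^n$, the reduction looks at a single linear projection of each sample. We determine how far any algorithm with this access can go. Fix the minimum weight, the minimum statistical distance between components, and a small additive accuracy. For isotropic mixtures of two Gaussians, $\Theta(n^5)$ samples are necessary and sufficient if the directions are chosen adaptively. If they are chosen in advance, the answer is $\Theta(n^6)$. The lower bounds are information-theoretic and extend to density estimation and clustering. Below these thresholds no such algorithm clusters noticeably better than a coin toss in the worst case, even when the optimal classifier is 99% accurate.

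We also find both exponents for isotropic mixtures of any fixed number $k\ge3$ of pairwise overlapping Gaussians. The sample complexity is $\Theta(n^{4k-2})$ without adaptivity and $n^{2k+o(1)}$ with it.

## 1 Introduction

A mixture of $k$ Gaussians in $\mathbf R^n$ is a distribution

$$F=\sum_{i=1}^k w_iF_i,\qquad F_i=\mathcal N(\mu_i,\Sigma_i).$$

Its projection onto a line is a univariate mixture with the same weights, so one may try to learn $F$ by learning its projections. This is how Kalai, Moitra and Valiant [11] obtained the first polynomial bounds for two arbitrary Gaussians. Their reduction (Algorithm 1 and Lemma 11 of [11]) takes an isotropic mixture, fixes $O(n^2)$ directions, and draws fresh one-dimensional samples in each. They remark that their choice of directions is not the most efficient, and they ask for optimal bounds.

In this paper we find the best dependence on $n$ that this approach can have, whatever directions it chooses and however it processes the answers. We review earlier work, state the results, and then outline the proofs.

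### 1.1 Brief history

Reductions to low dimension also underlie the algorithms of Moitra and Valiant [15] and of Belkin and Sinha [6] for $k$ Gaussians. Hardt and Price [8] settled the univariate rate for two Gaussians with weights bounded below. By reusing the same samples across many marginals, they also learn two components with comparable covariances in statistical distance from $\tilde O(n^6)$ samples, at fixed accuracy. When whole samples are visible and time is unlimited, $\tilde O(kn^2)$ samples suffice for density estimation at fixed accuracy [2]. The lower bounds of Diakonikolas, Kane and Stewart [7] apply to statistical query algorithms.

For a single Gaussian, Azizyan, Krishnamurthy and Singh [3] showed that seeing one random $d$-dimensional projection of each sample costs a factor of $(n/d)^2$ in covariance estimation. With $d=1$, a well-conditioned Gaussian can be learned entry by entry from $O(n^4)$ samples. In the bandit literature, finding a unit vector $v$ from noisy values of $(v\cdot y)^p$ takes about $n^p$ queries for $p\ge2$ [10, 16]. We know of no earlier tight bound for mixtures observed through one projection per sample.

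### 1.2 Main results

**Definition 1.** A *$d$-projection algorithm* chooses, at each step $t$, an $n\times d$ matrix $V_t$ with orthonormal columns. It then receives $V_t^Tx_t$ for a fresh sample $x_t\sim F$. It is *non-adaptive* if the $V_t$ do not depend on the answers. A *projection algorithm* is one with $d=1$.

Write $D$ for statistical distance. We consider two classes of mixtures.

- $\mathcal M(n,k,\epsilon)$ contains the isotropic mixtures (mean $0$, covariance $I$) with all $w_i\ge\epsilon$ and with $D(F_i,F_j)\ge\epsilon$ for $i\ne j$.
- $\mathcal O(n,k,\epsilon)$ contains the *overlapping* members of $\mathcal M(n,k,\epsilon)$, those that also have $D(F_i,F_j)\le1-\epsilon$.

An algorithm *learns* a class if, for every member, with probability at least $2/3$ it outputs parameters that satisfy, after relabeling,

$$|\hat w_i-w_i|\le\epsilon,\qquad \|\hat\mu_i-\mu_i\|\le\epsilon,\qquad \|\hat\Sigma_i-\Sigma_i\|_F\le\epsilon .$$

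Lemma 11 of [11] says that a non-adaptive projection algorithm learns $\mathcal M(n,2,\epsilon)$ from polynomially many samples. Our main theorem gives the optimal degree in $n$.

**Theorem 1.** *Fix a sufficiently small $\epsilon>0$. The least number of samples with which a projection algorithm learns $\mathcal M(n,2,\epsilon)$ is $\Theta(n^5)$. For non-adaptive projection algorithms it is $\Theta(n^6)$. The same holds for $\mathcal O(n,2,\epsilon)$.*

With more components, adaptivity nearly halves the exponent.

**Theorem 2.** *Fix $k\ge3$, and fix $\epsilon>0$ sufficiently small in terms of $k$. The least number of samples with which a projection algorithm learns $\mathcal O(n,k,\epsilon)$ is $\Omega(n^{2k})$, and is $O(n^{2k+\gamma})$ for every fixed $\gamma>0$. For non-adaptive projection algorithms it is $\Theta(n^{4k-2})$.*

The adaptive exponent for $k\ge 2$ is therefore $\max(2k,k+3)$, and two Gaussians is the one case in which it exceeds $2k$. All our algorithms run in time polynomial in $n$. Their constants depend on $k$, $\epsilon$ and $\gamma$ in a way that we do not make explicit. On the overlapping classes, both theorems also hold if the components are to be learned in statistical distance.

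The lower bound for two Gaussians covers the other two tasks considered in [11], and projections of every dimension. The *error* of a classifier is its probability of mislabeling a new sample, minimized over the two ways of naming the labels.

**Theorem 3.** *There are absolute constants $c>0$ and $n_0$ with the following property. Let $n\ge n_0$ and $1\le d\le n$. Consider a $d$-projection algorithm that uses at most $cn^5/d^3$ samples, or a non-adaptive one that uses at most $cn^6/d^4$ samples.*

*(a) Suppose it outputs a classifier. Then there is a mixture in $\mathcal O(n,2,10^{-5})$ whose optimal classifier has error below $0.01$, on which the algorithm's error exceeds $0.49$ with probability at least $0.9$.*

*(b) Suppose it outputs a distribution $\hat F$. Then there is a mixture $F\in\mathcal O(n,2,10^{-5})$ on which $D(\hat F,F)\ge c$ with probability at least $0.9$.*

At $d=n$ both thresholds equal $n^2$, which is optimal for (b) up to logarithms [2].

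### 1.3 Outline of Lower Bounds and Algorithm

#### 1.3.1 Differences that no direction sees well

Take $F=\frac12\mathcal N(0,I+A)+\frac12\mathcal N(0,I-A)$, where $A$ is a random symmetric matrix with entries of order $1/n$. The components are far apart, yet the eigenvalues of $A$ are only $O(n^{-1/2})$.

In a direction $y$ the two variances are $1\pm b$, with $b=y^TAy$. Their first-order effects cancel, so a sample has Fisher information $O(b^2)$ about $b$. Each of the $n^2$ entries of $A$ should therefore cost $n^2/b^2$ samples. The best direction has $b^2\approx1/n$ and a typical one has $b^2\approx1/n^2$, which suggests $n^5$ and $n^6$. We make this rigorous by bounding mutual information through the log-Sobolev inequality, as in [1, 5].

For $k\ge3$ the lower bounds come from a hidden direction, as in [7, 10, 16], and are simple. Most of the work in Theorem 2 is to show that no mixture is harder.

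#### 1.3.2 Finding good directions

Projections give noisy access to the moment tensors of $F$. Following Bakshi et al. [4], we contract these tensors to recover the covariances up to a low-rank error, and we then search a subspace of bounded dimension for what remains. Related ideas appear in [12, 14].

To meet the lower bounds, the contractions must be cheap. Contracting with a random vector multiplies the number of samples by $n$. We replace random vectors by *proxies*: random vectors or matrices that act like a desired one inside any bounded tensor, although they may be much longer. As in the noisy power method [9], each generation of proxies is used to measure a shorter generation.

The analysis needs the objects being imitated to form a family that is nearly closed under contraction. We construct one such family for the low-rank part of the parameters and another for the rest.

## 2 Notation and Preliminaries

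We write $\Sigma_i=I+A_i$. The norm $\|\cdot\|$ is the Euclidean (Frobenius) norm of a vector, matrix or tensor. Constants $C,c$ and those in $O(\cdot)$ never depend on $n$, $d$ or the mixture. We use the log-Sobolev and concentration inequalities for Gaussian measure [13]. We also use that the $L^4$ and $L^2$ norms of a bounded-degree polynomial in Gaussians are comparable.

**Fact 4** (standard). *If $\Sigma\succeq\lambda I$, then*
$$D(\mathcal N(\mu,\Sigma),\mathcal N(\mu',\Sigma'))\le C_\lambda(\|\mu-\mu'\|+\|\Sigma-\Sigma'\|).$$
*The coefficient $\mathrm{BC}=\int\sqrt{ff'}$ of two densities satisfies $1-\mathrm{BC}\le D\le\sqrt{1-\mathrm{BC}^2}$. For two Gaussians, with $\lambda_l$ the eigenvalues of $\Sigma^{-1}\Sigma'$,*
$$\mathrm{BC}=\prod_l\Big(\frac{2\sqrt{\lambda_l}}{1+\lambda_l}\Big)^{1/2}\exp\Big(-\tfrac14(\mu-\mu')^T(\Sigma+\Sigma')^{-1}(\mu-\mu')\Big).$$

Call an isotropic mixture *$K$-regular* if $w_i\ge1/K$, $\|\mu_i\|\le K$ and $\|A_i\|\le K$ for all $i$, and $\|\mu_i-\mu_j\|+\|A_i-A_j\|\ge1/K$ for $i\neq j$.

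**Lemma 5.** *For some $K=K(k,\epsilon)$, every mixture in $\mathcal O(n,k,\epsilon)$ is $K$-regular and has all $\Sigma_i\succeq I/K$.*

The *Hermite tensors* $T_j$ are the symmetric tensors defined by

$$\sum_{j\ge0}\frac{T_j(t,\dots,t)}{j!}=\sum_iw_i\,e^{\mu_i\cdot t+t^TA_it/2}=\mathrm E_{x\sim F}\,e^{t\cdot x-\|t\|^2/2}.$$

Thus $T_j=\sum_iw_iT_j^{(i)}$, where by Wick's formula

$$T_j^{(i)}(y_1,\dots,y_j)=\sum_{\text{partial matchings of }[j]}\ \prod_{\{a,b\}\text{ matched}}y_a^TA_iy_b\prod_{a\text{ unmatched}}\mu_i\cdot y_a. \tag{1}$$

Isotropy gives $T_1=T_2=0$. When all $\|\mu_i\|$ and $\|A_i\|$ are bounded, $T_j$ is bounded and is Lipschitz in the parameters.

We write $T_j[X]$ for the contraction of $T_j$ with a tensor $X$ of order at most $j$. If $X$ is presented as a sum of terms $y_1\otimes\dots\otimes y_p$, its *size* $|X|$ is the sum of the products $\|y_1\|\cdots\|y_p\|$. A matrix presented row by row has $|X|\le\sqrt n\,\|X\|$.

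**Lemma 6.** *Let $F$ be isotropic with weights at least $\epsilon$. In each case below, one projected sample suffices, and its direction depends only on $X$ and on coin tosses.*

*(a) If $X$ has order $j$, we can estimate $\langle T_j,X\rangle$ without bias and with second moment $O(|X|^2)$.*

*(b) If $X$ has order $j-p$, and an independent tensor $S$ of order $p$ is revealed later, we can estimate $\langle T_j,X\otimes S\rangle$ without bias and with second moment $O(n^p|X|^2\|S\|^2)$.*

A *probe* is a formal sum $X=\sum_jX_j$ of tensors of bounded order for which $T[X]=\sum_jT_j[X_j]$ is a vector or a matrix. We put $|X|=\sum_j|X_j|$. To *measure* $X$ is to estimate each entry of $T[X]$ from $N$ samples by Lemma 6(a). The result is

$$T[X]+e,\quad\text{where, given $X$, the entries of $e$ are independent and centered, with variance }O(|X|^2/N). \tag{2}$$

The next lemma is a consequence of the zero-counting bound of [11]; see also [15, 17].

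**Lemma 7.** *Let $(\alpha_l,\nu_l)$, $1\le l\le N$, be distinct pairs of reals. If the Taylor coefficients of $\sum_l\omega_le^{\alpha_ls+\nu_ls^2/2}$ of degrees $0,\dots,2N-2$ vanish, then all $\omega_l=0$.*

Contraction with matrices of small operator norm has a simple effect.

**Lemma 8.** *Suppose that all $\|\mu_i\|$, $\|A_i\|$ and $\|Q_s\|$ are $O(1)$, and that $\|Q_s\|_{op}\le\beta$. Then, with the error measured in Euclidean norm,*
$$T_{a+2b}[Q_1\otimes\dots\otimes Q_b]=\sum_iw_i\prod_{s=1}^b\langle A_i,Q_s\rangle\;T_a^{(i)}+O(\beta).$$

These lemmas are proved in Appendix B.

## 3 The Lower Bounds

Throughout this section we condition on the algorithm's coins. We write $m$ for the number of samples and $Z$ for the sequence of answers.

### 3.1 Two Gaussians

Let $\sigma=6/n$. Let $G$ be the Gaussian symmetric matrix with $\langle G,H\rangle\sim\mathcal N(0,\sigma^2\|H\|^2)$ for every symmetric $H$. Let $A=A(G)$ be the point nearest to $G$ in the convex set $\{\|A\|_{op}\le12/\sqrt n\}$. The map $G\mapsto A$ is odd and $1$-Lipschitz, and $\|A\|\le12$. The hard instance is

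$$F_G=\tfrac12F_++\tfrac12F_-,\qquad F_\pm=\mathcal N(0,I\pm A).$$

Since $\mathrm E\,\lambda_{\max}(G)\le\sigma\sqrt{2n}$, concentration gives $\Pr[A\ne G]\le2e^{-cn}$. Hence $\|A\|^2\to18$ in probability, and $\mathrm{BC}(F_+,F_-)=\det(I-A^2)^{1/4}\to e^{-4.5}$. By Fact 4, with probability $1-o(1)$ we have $F_G\in\mathcal O(n,2,10^{-5})$, and the optimal classifier has error below $0.01$.

A projection of $F_G$ is a mixture of the same form, with $A$ replaced by $B=V^TAV$. The following lemma, proved in Appendix C, expresses the first-order cancellation.

**Lemma 9.** *Let $p_B$ be the density of $\frac12\mathcal N(0,I+B)+\frac12\mathcal N(0,I-B)$ on $\mathbf R^d$, where $\|B\|_{op}\le\frac12$ and $\|B\|\le12$. Then $\mathrm E_{y\sim p_B}\|\nabla_B\log p_B(y)\|^2\le Cd^2\|B\|^2$.*

Put $\theta=md^3/n^5+n^{-2}$ for an adaptive algorithm, and $\theta=md^4/n^6+n^{-2}$ for a non-adaptive one.

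**Lemma 10.** *For each possible value $z$ of $Z$, let $f_z$ be an $O(1)$-Lipschitz function with $\mathrm E f_z(G)=0$. Then $\mathrm Ef_Z(G)^2\le C\theta$.*

*Proof.* Let $p(z\mid G)$ be the density of $Z$. Apply the log-Sobolev inequality to $G\mapsto p(z\mid G)$ and integrate over $z$. This bounds the mutual information:

$$I(G;Z)\le\frac{\sigma^2}2\,\mathrm E\|\nabla_G\log p(Z\mid G)\|^2\le\frac{\sigma^2}2\,\mathrm E\|\nabla_A\log p(Z\mid A)\|^2 .$$

The last gradient is $\sum_tV_t\big(\nabla_B\log p_{B_t}(Z_t)\big)V_t^T$, where $B_t=V_t^TAV_t$. Given $A$, its terms are martingale differences. So Lemma 9 gives

$$I(G;Z)\le C\sigma^2d^2\sum_{t=1}^m\mathrm E\|B_t\|^2 .$$

We always have $\|B_t\|^2\le d\|A\|_{op}^2\le144d/n$. If $V_t$ is fixed in advance, then
$$\mathrm E\|B_t\|^2\le2\mathrm E\|V_t^TGV_t\|^2+2\mathrm E\|A-G\|^2\le Cd^2/n^2.$$
In both cases $\sigma^2(I(G;Z)+1)\le C\theta$.

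Finally, concentration gives $\mathrm E\exp(cf_z(G)^2/\sigma^2)\le2$ for every $z$. The Donsker–Varadhan inequality then yields $c\,\mathrm Ef_Z(G)^2/\sigma^2\le I(G;Z)+\log2$. □

*Proof of Theorem 3.* By taking $c$ small and $n_0$ large, we can make $\theta$ as small as we wish. It suffices to show that the algorithm succeeds with probability at most $0.05$ when $G$ is random.

(a) A classifier $\chi$ has error $\frac12-\frac12|f(G)|$, where $f(G)=F_+(\chi=1)-F_-(\chi=1)$. This function is odd, and it is $O(1)$-Lipschitz by Fact 4. Apply Lemma 10 and Markov's inequality.

(b) Let $G'$ be an independent copy of $G$, put $A'=A(G')$, and let $Y=x^TAx-\operatorname{tr}A$. Under $\mathcal N(0,I\pm A')$, the variable $Y$ has mean $\pm\langle A,A'\rangle$ and variance $2\|A\|^2+o(1)$. The same holds with $A$ in place of $A'$. Therefore

$$\mathrm E_{F_G}Y^2-\mathrm E_{F_{G'}}Y^2=\|A\|^4-\langle A,A'\rangle^2+o(1)\to18^2\quad\text{in probability}.$$

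The fourth moments of $Y$ are bounded. By Cauchy–Schwarz, $\mathrm E\,D(F_G,F_{G'})\ge2c_1$ for an absolute constant $c_1>0$. By the triangle inequality, every fixed $\hat F$ then has $\mathrm E\,D(\hat F,F_{G'})\ge c_1$.

Apply Lemma 10 to $f(G)=D(\hat F,F_G)-\mathrm E_{G'}D(\hat F,F_{G'})$. It gives $\Pr[D(\hat F,F_G)\le c_1/2]\le C\theta$. □

An algorithm that learns $F_G$ to accuracy $\epsilon$, additively or in statistical distance, estimates its density to within $O(\epsilon)$. So part (b) proves the lower bounds of Theorem 1.

### 3.2 More than two Gaussians

For a univariate distribution $H$ and a unit vector $v$, let $H^v$ equal $H$ along $v$ and be an independent standard Gaussian on $v^\perp$. Let $H_\rho$ be the law of $\rho X+\sqrt{1-\rho^2}\,N$, for independent $X\sim H$ and $N\sim\mathcal N(0,1)$. The projection of $H^v$ by $V$ is $H_\rho$ in one direction, with $\rho=\|V^Tv\|$, and is an independent standard Gaussian in the others.

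**Lemma 11.** *Let $H,H'$ be fixed univariate Gaussian mixtures with all component variances in $[0.9,1.1]$. If their moments of order less than $J$ agree, then $\mathrm{KL}(H_\rho\|H'_\rho)\le C\rho^{2J}$ for $0\le\rho\le1$.*

The proof is in Appendix C.

**Proposition 12.** *Fix $k\ge2$ and a sufficiently small $\epsilon$, and let $n$ be large. A $d$-projection algorithm that learns $\mathcal O(n,k,\epsilon)$, additively or in statistical distance, uses $\Omega((n/d)^{2k})$ samples. A non-adaptive one uses $\Omega((n/d)^{4k-2})$.*

*Proof.* Let $v$ be uniform on the sphere. For fixed $V$ we have $\mathrm E\|V^Tv\|^{2J}\le C(d/n)^J$. All the $k$-component mixtures below lie in $\mathcal O(n,k,\epsilon)$ when $\epsilon$ is small.

*Adaptive algorithms.* Let $(\xi_i,w_i)$ be the $k$-point Gauss–Hermite rule. As in [7], the mixture $H=\sum_iw_i\mathcal N(\xi_i/\sqrt{10},\,0.9)$ agrees with $\mathcal N(0,1)$ in its moments of order less than $2k$.

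When the input is $\mathcal N(0,I)$, the $V_t$ are independent of $v$. By the chain rule and Lemma 11, the divergence from the law of $Z$ under $\mathcal N(0,I)$ to its law under $H^v$ has mean at most $Cm(d/n)^{2k}$ over $v$. Suppose this is small. Then the output on $\mathcal N(0,I)$ is accurate for $H^v$ with probability at least $1/2$.

By Jensen's inequality, that output is accurate for two independent choices $v,v'$ with probability at least $1/4$. This is impossible, because $|v\cdot v'|\le1/2$ with probability $1-o(1)$. In that event, the components of $H^v$ have variance $0.9$ along $v$, while those of $H^{v'}$ have variance at least $0.975$.

*Non-adaptive algorithms.* Let $\nu_0<\dots<\nu_{2k-1}$ be equally spaced from $-0.1$ to $0.1$. Give $\mathcal N(0,1+\nu_l)$ the weight $2^{2-2k}\binom{2k-1}l$. Let $H$ be the mixture over even $l$, and $H'$ the mixture over odd $l$.

A finite difference of order $2k-1$ kills polynomials of degree $2k-2$. Hence $H$ and $H'$ agree in all moments of order less than $4k-2$. Their average has variance $1$, so both do. (That $4k-2$ moments can be needed is known [8, 18].)

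The $V_t$ do not depend on $v$. So for some $v$, the divergence between the laws of the coins and answers under $H^v$ and $H'^v$ is at most $Cm(d/n)^{4k-2}$. No output is accurate for both mixtures, so this quantity must be $\Omega(1)$. □

Part of this bound survives when samples are reused. For any fixed list of $n^{O(1)}$ subspaces of bounded dimension, some $v$ has $\rho^2=O(\log n/n)$ on all of them. All the listed marginals of $H^v$ and $H'^v$ are then within distance $O((\log n/n)^{2k-1})$. An analysis that relies only on knowing each marginal to accuracy $m^{-1/2}$ therefore needs $m=\tilde\Omega(n^{4k-2})$. For $k=2$ this is the exponent $6$ attained in [8].

## 4 The $n$-dimensional algorithm

**Proposition 13.** *Fix $k\ge2$, $K$, $\epsilon>0$ and an integer $R\ge1$. With probability $0.9$, a projection algorithm learns any $K$-regular mixture of $k$ Gaussians to accuracy $\epsilon$ from $O(n^{2k+1/R}+n^{k+3})$ samples. A non-adaptive one does so from $O(n^{4k-2})$ samples.*

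Together with Lemma 5 and Proposition 12, this proves Theorem 2. Accuracy in statistical distance follows from Fact 4 by asking for a smaller additive error. The lemmas in this section are proved in Appendix D.

### 4.1 Advice and proxies

We first allow the algorithm $O(1)$ bits of *advice* in total, from a helper who knows $F$ and sees the run so far. Advice can be removed by branching over all its values. This multiplies the cost by a constant, and one branch is distributed as the advised run. All sample counts below are fixed in advance, so incorrect branches cost no more than the correct one.

The *weak norm* of a random tensor is

$$\|X\|_w=\sup_{\|W\|\le1}\big(\mathrm E\langle X,W\rangle^2\big)^{1/2}.$$

For independent $X,X'$ and a fixed tensor $T$,

$$\|X\otimes X'\|_w\le\|X\|_w\|X'\|_w,\qquad \mathrm E\|T[X]\|^2\le\|T\|^2\|X\|_w^2. \tag{3}$$

The first inequality holds because the second-moment operator of $X\otimes X'$ is a tensor product. The second follows by summing over the free indices.

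Let $\tau=n^{1/R}$ and $0\le r\le R$. A *procedure of level $r$* is an advised procedure that uses $O(n^{2k}\tau)$ samples, and uses none if $r=0$. Separate runs use fresh coins and samples, and are independent.

**Definition 2.** Let $S$ be a vector ($p=1$) or a matrix ($p=2$). An *$\eta$-proxy of level $r$* for $S$ is an output $X$ of a level-$r$ procedure such that
$$\|X-S\|_w\le\eta,\qquad \mathrm E|X|^2=O(n^p/\tau^r).$$

The constants in sample counts, advice lengths and sizes may depend on $\eta$ and on the other small parameters introduced below. We will take linear combinations of proxies with bounded coefficients that depend on $F$. The advice supplies these coefficients to a fixed precision, which adds an arbitrarily small weak error.

**Lemma 14.** *Every vector or matrix of norm $O(1)$ has an $\eta$-proxy of level $0$, for every $\eta>0$.*

### 4.2 The low-rank part

Let
$$\mathcal A=\{T_j[y_1\otimes\dots\otimes y_{j-1}]:\ 2\le j\le2k,\ \|y_1\|,\dots,\|y_{j-1}\|\le1\}.$$

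Choose $a_1,a_2,\dots\in\mathcal A$ greedily, each at distance more than $\eta$ from the span of its predecessors. We call the result an *$\eta$-basis*.

Each Gram–Schmidt vector $e_l$ has $\|T_j[e_l]\|>\eta$ for some $j$, while $\sum_l\|T_j[e_l]\|^2\le\|T_j\|^2$. So the process stops after $O(\eta^{-2})$ steps, and then all of $\mathcal A$ lies within $\eta$ of the span. The Gram–Schmidt system is triangular, with bounded entries and diagonal above $\eta$. Hence unit vectors in the span are combinations of the $a_l$ with coefficients at most $C_\eta$.

**Lemma 15.** *For every $r\le R$, $\eta>0$ and $a\in\mathcal A$, a procedure of level $r$ produces a probe $X$ with*
$$\mathrm E\|T[X]-a\|^2\le\eta^2,\qquad \mathrm E|X|^2=O\big((n/\tau^r)^{2k-1}\big).$$

A subspace that nearly contains $\mathcal A$ also captures the means and all large eigenvalues.

**Lemma 16.** *For every $\zeta>0$ there is an $\eta>0$ with the following property. If all of $\mathcal A$ lies within $\eta$ of a subspace with orthogonal projector $\Pi$, then $\|(I-\Pi)\mu_i\|\le\zeta$ and $\|(I-\Pi)A_i\|_{op}\le\zeta$ for all $i$.*

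### 4.3 The high-rank part

Given $\beta>0$, let $L$ be the span of the means and of all eigenvectors of the $A_i$ whose eigenvalues exceed $\beta$ in magnitude. Its dimension is at most $\ell=k+kK^2/\beta^2$. Let $P$ be the projector onto $L^\perp$, and put $B_i=A_iP$. Then

$$\|B_i\|_{op}\le\beta,\qquad\langle A_l,B_i\rangle=\langle B_l,B_i\rangle,\qquad(A_l+\mu_l\mu_l^T)P=B_l. \tag{4}$$

The algorithm does not know $L$.

**Lemma 17.** *For every $r\le R$ and $\eta>0$ there is a $\beta_0>0$ such that the following holds for each fixed $\beta\le\beta_0$ and each $i$. There is a convex combination $M_i$ of the matrices $A_l+\mu_l\mu_l^T$ with $\|M_iP-B_i\|\le\eta$, and a procedure of level $r$ produces a probe $X$ with*
$$\mathrm E\|T[X]-M_i\|^2\le\eta^2,\qquad \mathrm E|X|^2=O\big((n^2/\tau^r)^{k-1}\big).$$

### 4.4 Choosing a candidate

A *candidate* consists of a probability vector $w'$, together with $k$ vectors $\mu_i'$ and $k$ symmetric matrices $A_i'$ of norm at most $K+1$. Its tensors $T_j'$ are defined by (1).

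Dimension-free identifiability from moments is known [4, 12, 14]. We need a version that stops at order $4k-2$, and we include a proof.

**Lemma 18.** *For every $\epsilon>0$ there is a $\delta>0$, independent of $n$, with the following property. If $F$ is $K$-regular and a candidate has $\|T_j-T_j'\|\le\delta$ for all $j\le4k-2$, then the candidate is accurate to within $\epsilon$.*

> **Algorithm 1.** LEARNING A REGULAR MIXTURE
>
> Take $r=R$ for the adaptive version and $r=0$ for the non-adaptive version. Steps 1–3 use advice.
>
> 1. For each $i$, measure the probe of Lemma 17 and symmetrize the result, obtaining $\hat M_i$.
> 2. Measure the probes of Lemma 15 for the elements of a sufficiently fine basis of $\mathcal A$. Let $\Pi$ be the projector onto the span of the results.
> 3. Read approximations to $w_i$, $\Pi\mu_i$ and $\Pi(A_i-M_i)\Pi$ from the advice. Form the candidate with means $\Pi\mu_i$ and matrices $\hat M_i+\Pi(A_i-M_i)\Pi$.
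> 4. Collect the candidates from all values of the advice, discarding those whose norms exceed $K+1$. For each one, estimate $\sum_{j\le4k-2}\big(\|T_j'\|^2-2\langle T_j,T_j'\rangle\big)$. Output the minimizer.

*Proof of Proposition 13.* Choose $\eta$ small, then $\beta$ as in Lemma 17, and put $\zeta=\eta/\sqrt\ell$.

*Accuracy.* With probability $0.99$, Step 1 gives $\|\hat M_i-M_i\|=O(\eta)$ for all $i$. Make the basis in Step 2 fine enough for Lemma 16, and measure its elements with errors that are small compared with its coefficient bound. Then the conclusion of Lemma 16 holds with probability $0.99$. The range of $\Pi$ has bounded dimension, so Step 3 needs only $O(1)$ bits.

Let $Y=A_i-M_i$ and $Y'=Y-\Pi Y\Pi$. Lemma 16 gives $\|Y'\|_{op}=O(\zeta)$. Since $\|YP\|\le\eta$, the matrix $Y'$ is within $2\eta$ of a matrix of rank at most $2\ell$. Splitting its singular values at index $2\ell$ gives
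$$\|Y'\|^2\le O(\ell\zeta^2)+4\eta^2=O(\eta^2).$$
So the advised candidate is accurate to $O(\eta)$, and its tensors are within $O(\eta)$ of the true ones.

The score in Step 4 equals $\sum_j\|T_j-T_j'\|^2$ up to a term that is the same for all candidates. We estimate each of the $O(1)$ scores to within $\eta$. The minimizer then has $\sum_j\|T_j-T'_j\|^2=O(\eta)$, and Lemma 18 applies.

*Cost.* By (2), measuring to constant Euclidean error takes $O(n^2\,\mathrm E|X|^2)$ samples for a vector and $O(n^4\,\mathrm E|X|^2)$ for a matrix. By (1), $|T_j'|^2=O(n^{\lfloor j/2\rfloor})$. In Step 4, the adaptive version uses Lemma 6(a) and the non-adaptive version uses Lemma 6(b). The sample counts are as follows.

| | building probes | Step 1 | Step 2 | Step 4 |
|---|---|---|---|---|
| adaptive | $n^{2k+1/R}$ | $n^{k+3}$ | $n^2$ | $n^{2k-1}$ |
| non-adaptive | $0$ | $n^{2k+2}$ | $n^{2k+1}$ | $n^{4k-2}$ |

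Probes of level $0$ depend only on coins and advice. Since all advice values are tried, the second version is indeed non-adaptive. □

### 4.5 Two Gaussians that do not overlap

For $k=2$ and $R=1$, Proposition 13 gives $O(n^5)$ and $O(n^6)$. A mixture in $\mathcal M(n,2,\epsilon)$ can fail to be regular only because $\|\Sigma_1-\Sigma_2\|$ is large. In that case the leading terms of Wick's formula dominate, and we can solve for the parameters directly.

**Proposition 19.** *For every fixed $\epsilon>0$, a projection algorithm learns $\mathcal M(n,2,\epsilon)$ from $O(n^5)$ samples, and a non-adaptive one learns it from $O(n^6)$ samples.*

The proof is in Appendix E. It completes the proof of Theorem 1.

## References

[1] E. Aras, K.-Y. Lee, A. Pananjady and T. Courtade: A family of Bayesian Cramér–Rao bounds, and inequalities for log-concave priors. *Proc. of ISIT*, 2019.

[2] H. Ashtiani, S. Ben-David, N. Harvey, C. Liaw, A. Mehrabian and Y. Plan: Near-optimal sample complexity bounds for robust learning of Gaussian mixtures via compression schemes. *J. ACM*, 2020.

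[3] M. Azizyan, A. Krishnamurthy and A. Singh: Extreme compressive sampling for covariance estimation. arXiv:1506.00898.

[4] A. Bakshi, I. Diakonikolas, H. Jia, D. Kane, P. Kothari and S. Vempala: Robustly learning mixtures of $k$ arbitrary Gaussians. arXiv:2012.02119.

[5] L. Barnes and A. Özgür: Fisher information and mutual information constraints. *Proc. of ISIT*, 2021.

[6] M. Belkin and K. Sinha: Polynomial learning of distribution families. *Proc. of FOCS*, 2010.

[7] I. Diakonikolas, D. Kane and A. Stewart: Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *Proc. of FOCS*, 2017.

[8] M. Hardt and E. Price: Tight bounds for learning a mixture of two Gaussians. *Proc. of STOC*, 2015.

[9] M. Hardt and E. Price: The noisy power method: a meta algorithm with applications. *Proc. of NIPS*, 2014.

[10] B. Huang, K. Huang, S. Kakade, J. Lee, Q. Lei, R. Wang and J. Yang: Optimal gradient-based algorithms for non-concave bandit optimization. *Proc. of NeurIPS*, 2021.

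[11] A. T. Kalai, A. Moitra and G. Valiant: Efficiently learning mixtures of two arbitrary Gaussians. Full version of April 7, 2010; see also *Proc. of STOC*, 2010.

[12] D. Kane: Robust learning of mixtures of Gaussians. arXiv:2007.05912.

[13] M. Ledoux: *The Concentration of Measure Phenomenon*. AMS, 2001.

[14] A. Liu and A. Moitra: Settling the robust learnability of mixtures of Gaussians. *Proc. of STOC*, 2021.

[15] A. Moitra and G. Valiant: Settling the polynomial learnability of mixtures of Gaussians. *Proc. of FOCS*, 2010.

[16] N. Rajaraman, Y. Han, J. Jiao and K. Ramchandran: Statistical complexity and optimal algorithms for non-linear ridge bandits. arXiv:2302.06025.

[17] Y. Zhang and Q. Zhang: Solving the Ho–Nguyen conjecture for Gaussian mixtures: applications to mixtures of experts. arXiv:2610.27265.

[18] Minimax Wasserstein rates for Gaussian mixtures with component-specific covariances. arXiv:2612.49006.

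## A Conclusion

We have found the exponent of the dimension for learning isotropic mixtures from one projection per sample, at fixed accuracy. The result covers arbitrary pairs of Gaussians, and any fixed number of overlapping Gaussians. Several questions remain. Can the overlap assumption and the factor $n^\gamma$ be removed for $k\ge3$? Is Theorem 3 tight for all $d$ between $1$ and $n$? What is the joint dependence on $n$ and $\epsilon$?

## B Proofs from Section 2

*Proof of Lemma 5.* Isotropy gives $\|\mu_i\|^2\le1/\epsilon$ and $\Sigma_i\preceq I/\epsilon$.

Each pair of components has $\mathrm{BC}\ge\epsilon$. By Fact 4, the eigenvalues of $\Sigma_i^{-1}\Sigma_j$ lie in $[1/C,C]$ and satisfy $\sum_l(\lambda_l-1)^2\le C$. Also $(\mu_i-\mu_j)(\mu_i-\mu_j)^T\preceq C\Sigma_i$. It follows that $\|\Sigma_i-\Sigma_j\|\le C$. The identity

$$I=\sum_jw_j\Sigma_j+\sum_{j<l}w_jw_l(\mu_j-\mu_l)(\mu_j-\mu_l)^T$$

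now gives $\|A_i\|\le C$ and $I\preceq C\Sigma_i$. Separation of the parameters follows from $D(F_i,F_j)\ge\epsilon$ and Fact 4. □

*Proof of Lemma 6.* (a) Choose a rank-one term of $X$ with probability proportional to its size, and rescale. This reduces us to $X=y_1\otimes\dots\otimes y_j$ with unit vectors $y_a$. Draw uniform signs $s_a$ and put $y=\sum_as_ay_a$. By polarization,
$$\langle T_j,X\rangle=\frac1{j!}\,\mathrm E\big[s_1\cdots s_j\,T_j(y,\dots,y)\big].$$
Moreover $T_j(y,\dots,y)=\|y\|^j\,\mathrm E\,\mathrm{He}_j(y\cdot x/\|y\|)$, where $\mathrm{He}_j$ is the Hermite polynomial. So we query the direction of $y$, and return $0$ if $y=0$. The second moment is bounded, because $\|y\|\le j$ and the projected components have bounded means and variances.

(b) Let $W=z_1\otimes\dots\otimes z_p$ for independent standard Gaussian vectors $z_a$. Apply (a) to $X\otimes W$, and multiply the estimate by $\langle S,W\rangle$. The product is unbiased, since $\mathrm E[\langle S,W\rangle W]=S$. By Cauchy–Schwarz, $\mathrm E[|W|^2\langle S,W\rangle^2]=O(n^p\|S\|^2)$. □

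*Proof of Lemma 7.* Multiply by $e^{Cs^2/2}$ for large $C$. The result is the moment generating function of a combination $f$ of $N$ distinct Gaussian densities, and the moments of $f$ of orders $0,\dots,2N-2$ vanish.

Proposition 7 of [11] states that a nonzero combination of $N$ Gaussian densities with distinct variances has at most $2N-2$ zeros. Sign changes survive a small perturbation of the variances, so $f$ has at most $2N-2$ sign changes. Hence some nonzero polynomial $q$ of degree at most $2N-2$ has $qf\ge0$. As $\int qf=0$, we get $f=0$. Distinct Gaussian densities are linearly independent, so all $\omega_l=0$. □

*Proof of Lemma 8.* After contraction, each term of (1) is a tensor product of *cycles* and *paths*. In each of these, the $Q_s$ (or their transposes) alternate with copies of $A_i$. A cycle is a trace. Each end of a path is either $\mu_i$ or a copy of $A_i$ with a free index. Every factor has norm $O(1)$.

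The terms in which each $Q_s$ forms its own cycle $\langle A_i,Q_s\rangle$ add up to the main term. Any other term has a factor that contains some $Q_s$ and at least two copies of $A_i$ or $\mu_i$. Bound those two copies in Euclidean norm, and the rest of the factor in operator norm. This gives $O(\beta)$. □

## C Proofs from Section 3

*Proof of Lemma 9.* Let $\phi_\pm$ be the density of $\mathcal N(0,\Sigma_\pm)$, where $\Sigma_\pm=I\pm B$. For symmetric $H$ with $\|H\|=1$, put

$$\lambda=\log\frac{\phi_+}{\phi_-},\qquad s_\pm=\tfrac12\big(y^T\Sigma_\pm^{-1}H\Sigma_\pm^{-1}y-\operatorname{tr}\Sigma_\pm^{-1}H\big).$$

The derivative of $\log p_B$ in the direction $H$ is

$$\frac{\phi_+s_+-\phi_-s_-}{\phi_++\phi_-}=\tanh(\lambda/2)\,s_++\frac{\phi_-}{\phi_++\phi_-}(s_+-s_-).$$

Its magnitude is at most $|\lambda||s_+|+|s_+-s_-|$.

The functions $\lambda$, $s_+$ and $s_+-s_-$ are quadratic polynomials. Their quadratic parts have norms $O(\|B\|)$, $O(1)$ and $O(\|B\|)$ respectively. Under either Gaussian, each $s_\pm$ has mean $O(\|B\|)$. The mean of $\lambda$ is, up to sign, a KL divergence, so it is $O(\|B\|^2)=O(\|B\|)$.

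The three $L^4$ norms are therefore $O(\|B\|)$, $O(1)$ and $O(\|B\|)$. So the derivative has second moment $O(\|B\|^2)$. Now sum over an orthonormal basis of the symmetric $d\times d$ matrices. □

*Proof of Lemma 11.* We have $H_\rho(y)=\mathrm E\,\mathcal N(\rho X,1-\rho^2)(y)$. Its $j$th derivative in $\rho$ at $0$ depends only on the first $j$ moments of $H$. So the derivatives of $H_\rho-H'_\rho$ of order less than $J$ vanish at $\rho=0$.

The components of both mixtures have the form $\mathcal N(\rho\alpha,1+\rho^2\nu)$ with $|\nu|\le0.1$. Taylor's theorem and a direct bound give

$$|H_\rho(y)-H_\rho'(y)|\le C\rho^J(1+|y|)^{2J}e^{C|y|-y^2/2.2},\qquad H'_\rho(y)\ge ce^{-C|y|-y^2/1.8}.$$

Since $2/2.2>1/1.8$, we obtain $\mathrm{KL}\le\int(H_\rho-H'_\rho)^2/H'_\rho\le C\rho^{2J}$. □

## D Proofs from Section 4

*Proof of Lemma 14.* Let $W=z$ if $p=1$, and $W=z\otimes z'$ if $p=2$, for independent standard Gaussian vectors $z,z'$. Then $\mathrm E[\langle S,W\rangle W]=S$ and $\|W\|_w=1$.

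The variable $\langle S,W\rangle$ has bounded fourth moment. It can therefore be truncated and rounded to a variable $q$, taking values in a fixed finite set, with $\mathrm E(q-\langle S,W\rangle)^2\le\eta^2/4$. The advice supplies $q$. Say $|q|\le\Lambda$.

Let $X$ be the average of $N$ independent copies of $qW$. In any unit direction, $X-S$ has mean at most $\eta/2$ in magnitude and variance at most $\Lambda^2/N$. Take $N=\lceil4\Lambda^2/\eta^2\rceil$. Finally, $\mathrm E|X|^2\le\Lambda^2n^p$. □

*Proof of Lemma 15.* We show by induction that every element of $\mathcal A$ has level-$r$ proxies of every accuracy, and we construct the probes along the way. The case $r=0$ is Lemma 14.

*From proxies to probes.* Let $a=T_j[y_1\otimes\dots\otimes y_{j-1}]$. Let $y_s'$ be the projection of $y_s$ onto the span of an $\eta_1$-basis.

Replace the $y_s$ by the $y_s'$ one at a time. By symmetry of $T_j$, each replacement changes any unit coordinate of the contraction by $\langle y_s-y'_s,a'\rangle$ for some $a'\in\mathcal A$. The vector $y_s-y_s'$ has norm at most $1$ and is orthogonal to the span, so this change is at most $\eta_1$. Hence

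$$\|a-T_j[y_1'\otimes\dots\otimes y_{j-1}']\|\le2k\eta_1 .$$

Each $y'_s$ is a bounded combination of boundedly many elements of $\mathcal A$. So it has an $\eta_1$-proxy of level $r$. Let $X$ be the tensor product of independent such proxies, with $j$ given by the advice. By (3), $\mathrm E\|T[X]-a\|^2=O(\eta_1^2)$. The expected squared sizes multiply. Taking $\eta_1$ small proves the lemma at level $r$.

*From probes to shorter proxies.* Let $r<R$, and let $X$ be a probe for $a$ of accuracy $\eta$. Measure it with $N=C_\eta\tau^{r+1}(n/\tau^r)^{2k-1}$ samples per entry. This costs $nN=O(n^{2k}\tau)$ samples.

By (2), each entry of the noise has variance at most $\eta^2/\tau^{r+1}$ when $C_\eta$ is large. The result $\tilde a$ satisfies
$$\|\tilde a-a\|_w\le2\eta,\qquad \mathrm E\|\tilde a\|^2=O(n/\tau^{r+1}).$$
It is a $2\eta$-proxy of level $r+1$. □

*Proof of Lemma 16.* Suppose not. Then there is a sequence of $K$-regular mixtures, in any dimensions, with $\eta\to0$. Each comes with unit vectors $u,v$ such that $\Pi v=0$ and $|\mu_i\cdot v|+|u^TA_iv|>\zeta$ for some $i$.

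For $j\le2k$, the value of $T_j$ at any unit vectors that include $v$ tends to $0$. Pass to a subsequence on which the weights converge and
$$\mu_i\cdot v\to\alpha_i,\qquad v^TA_iv\to\nu_i,\qquad u^TA_iv\to b_i .$$

The Taylor coefficients of $\sum_iw_ie^{\alpha_is+\nu_is^2/2}-1$ vanish through degree $2k$. This function involves at most $k+1$ distinct exponentials, and the limiting weights are positive. Lemma 7 therefore forces $\alpha_i=\nu_i=0$ for all $i$.

By (1), $T_4(u,u,v,v)\to2\sum_iw_ib_i^2$. So every $b_i=0$, which is a contradiction. □

*Proof of Lemma 17.* We prove the following by induction on $r$: for every $\eta$ and every sufficiently small $\beta$, each $B_i$ has an $\eta$-proxy of level $r$. The case $r=0$ is Lemma 14. The constants in the error bounds below do not depend on $\beta$.

*From proxies to probes.* Fix $i$. By pigeonhole there is a $\rho\in\{\eta,\eta/2,\dots,\eta/2^{k-1}\}$ such that no distance $\|B_l-B_i\|$ lies in $(\rho/2,\rho]$. Let $S=\{l:\|B_l-B_i\|\le\rho/2\}$, and define

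$$q(l)=\prod_{j\notin S}\frac{\langle B_l-B_j,\,B_i-B_j\rangle}{\|B_i-B_j\|^2}.$$

This vanishes for $l\notin S$. For $l\in S$, each factor lies in $[\frac12,\frac32]$. Hence $\pi_l=w_lq(l)/\sum_{j}w_{j}q(j)$ is a probability vector supported on $S$. Put $M_i=\sum_l\pi_l(A_l+\mu_l\mu_l^T)$. By (4), $\|M_iP-B_i\|\le\eta$.

Expand the product and use (4) again. This gives coefficients $c_{j_1\dots j_b}$, bounded in terms of $\eta$ independently of $\beta$, such that

$$\pi_l=w_l\sum_{b\le k-1}\ \sum_{j_1,\dots,j_b}c_{j_1\dots j_b}\prod_{s=1}^b\langle A_l,B_{j_s}\rangle .$$

Since $T_2^{(l)}=A_l+\mu_l\mu_l^T$, Lemma 8 yields

$$\Big\|M_i-\sum c_{j_1\dots j_b}T_{2b+2}[B_{j_1}\otimes\dots\otimes B_{j_b}]\Big\|\le C_\eta\beta .$$

Form $X$ from $\sum c_{j_1\dots j_b}B_{j_1}\otimes\dots\otimes B_{j_b}$ by replacing every factor with an independent $\eta_1$-proxy of level $r$. By (3),
$$\big(\mathrm E\|T[X]-M_i\|^2\big)^{1/2}\le C_\eta(\beta+\eta_1).$$
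Choose first $\eta_1$ and then $\beta_0$ sufficiently small. Each product has at most $k-1$ factors, which gives the size bound. This proves the lemma at level $r$.

*From probes to shorter proxies.* Let $r<R$, and let $X$ be a probe for $M_i$ of accuracy $\eta\le1$. Draw $N'$ standard Gaussian vectors. Let the advice select the one, $g$, whose component in $L$ is shortest.

Then $g=g_0+h$, where $g_0\sim\mathcal N(0,P)$ is independent of $h\in L$. For a large enough constant $N'=N'(\ell,\eta)$ we have $\mathrm E\|h\|^4\le\eta^4$. Thus, for every fixed matrix $W$,

$$(\mathrm E\|Wg\|^4)^{1/4}\le C\|WP\|+\eta\|W\| . \tag{5}$$

Measure the vector $T[X\otimes g]=T[X]g$ with $N=C'\tau^{r+1}n(n^2/\tau^r)^{k-1}$ samples per entry. Since $k\ge2$, this costs $nN=O(n^{2k}\tau)$ samples. Call the result $u=T[X]g+e$. The new proxy is the rank-one matrix $ug^T$.

With $Y=T[X]-B_i$, we have

$$ug^T-B_i=Ygg^T+(B_ig_0g_0^T-B_i)+B_ig_0h^T+eg^T .$$

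Pair each of the four terms with a matrix $W$ of norm $1$.

1. The first gives $(Yg)\cdot(Wg)$. Here $Y$ is independent of $g$, with $\mathrm E\|YP\|^2\le4\eta^2$ and $\mathrm E\|Y\|^2=O(1)$. By (5) and Cauchy–Schwarz, the second moment is $O(\eta^2)$.
2. The second gives a centered quadratic form in $g_0$. Its variance is at most $2\|B_i^TW\|^2\le2\beta^2$.
3. The third gives $(B_ig_0)\cdot(Wh)$, which has second moment $O(\eta^2)$.
4. By (2) and (5), the fourth has second moment $O(n\,\mathrm E|X|^2/N)$. This is at most $\eta^2$ when $C'$ is large.

So $\|ug^T-B_i\|_w=O(\eta+\beta)$. Finally, (2) and (5) give

$$\mathrm E\|u\|^2\|g\|^2=O(n)+O\big(n^3\,\mathrm E|X|^2/N\big)=O(n^2/\tau^{r+1}).$$

Since $\eta$ and $\beta$ may be taken arbitrarily small, the induction is complete. □

*Proof of Lemma 18.* Suppose not, and take a sequence of counterexamples with $\delta\to0$. Pool the $2k$ components of the mixture and the candidate. Pass to a subsequence on which all weights and all pairwise parameter distances converge. Put two components in the same *class* if their distance tends to $0$.

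For each pair $p$ of distinct classes, let $(\mu,A)$ be the difference between two representatives. Along a further subsequence, one of the following holds.

- $\|\mu\|$ is bounded below. Put $v_p=\mu/\|\mu\|$ and $Q_p=0$.
- $\|A\|_{op}$ is bounded below. Let $v_p$ be a unit eigenvector attaining this norm, and put $Q_p=0$.
- $\|A\|_{op}\to0$ while $\|A\|$ is bounded below. Put $v_p=0$ and $Q_p=A$.

For fixed reals $t_p$, let $v=\sum_pt_pv_p$ and $Q=\sum_pt_pQ_p$. Then $\|Q\|_{op}\to0$. Along a further subsequence, the limits
$$\alpha_l=\lim\mu_l\cdot v,\qquad\nu_l=\lim\big(v^TA_lv+\langle A_l,Q\rangle\big)$$
exist and are polynomials in the $t_p$. They depend only on the class of $l$. The two classes of a pair $p$ receive different values $(\alpha,\nu)$ when $t_p=1$ and the other coefficients are $0$. So a generic choice of the $t_p$ separates all the classes at once.

By Lemma 8, the coefficient of $s^j$ in $\sum_iw_ie^{\alpha_is+\nu_is^2/2}$ is

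$$\lim\sum_{a+2b=j}\frac{\langle T_j,\,Q^{\otimes b}\otimes v^{\otimes a}\rangle}{a!\,b!\,2^b}.$$

The same formula holds for the candidate. Hence the two functions agree through degree $4k-2$. There are at most $2k$ classes, so Lemma 7 shows that each class has the same limiting weight in the mixture as in the candidate.

The $k$ components of $F$ lie in distinct classes and have positive limiting weights. Each of these classes therefore contains exactly one component of the candidate, with the same limiting weight. So the candidates are eventually accurate to within $\epsilon$, which is a contradiction. □

## E Two Gaussians Without Overlap

*Proof of Proposition 19.* Let $A=\Sigma_1-\Sigma_2$, $\mu=\mu_1-\mu_2$, $\kappa=\|A\|$ and $w=w_1w_2$. Isotropy gives
$$\mu_1=w_2\mu,\quad\mu_2=-w_1\mu,\quad A_1=w_2A-w\mu\mu^T,\quad A_2=-w_1A-w\mu\mu^T .$$
It also shows that $\|\mu\|$ and $\|A\|_{op}$ are $O(1)$.

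If $\|\mu\|+\kappa$ were very small, Fact 4 would contradict $D(F_1,F_2)\ge\epsilon$. So whenever $\kappa$ is bounded, $F$ is $K$-regular for a constant $K$.

Write $A(y,y')=y^TAy'$. By (1),

$$T_4(y_1,y_2,y_3,y_4)=w\sum_{\text{three pairings}}A(y_a,y_b)A(y_c,y_d)+E(y_1,y_2,y_3,y_4), \tag{6}$$

where $\|E\|=O(1+\kappa)$. The sum over pairings has squared norm $3\kappa^4+6\operatorname{tr}A^4$. Hence
$$c\kappa^2-C\le\|T_4\|\le C(1+\kappa^2).$$

*Step 1: a test.* Draw standard Gaussian vectors $g_1,g_2,g_3$, and let $y=T_4[g_1\otimes g_2\otimes g_3]$. With probability $0.99$ the following all hold:

- $c\|T_4\|\le\|y\|\le C\|T_4\|$, and each $\|g_b\|^2=O(n)$.
- The quantities $|A(g_a,g_b)|$ for $a\neq b$, $\|Ag_b\|$, $\|E[g_b]\|$ and $\|E[g_1\otimes g_2\otimes g_3]\|$ are $O(1+\kappa)$.

The upper bounds follow from Markov's inequality. The lower bound follows from three uses of the standard estimate $\Pr[\|Wg\|\le t\|W\|]\le\sqrt e\,t$.

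Measure $y$ to error $1$ using $O(n^5)$ samples, and call the result $\hat y$. If $\|\hat y\|$ is at most a large constant $K_1$, then $\kappa$ is bounded, and we run Proposition 13 with $R=1$. Otherwise $\kappa\ge c\sqrt{K_1}$, and we continue. The constants below do not depend on $K_1$.

*Step 2: the direction of $A$.* Let $u=\hat y/\|\hat y\|$, so that $T_4(g_1,g_2,g_3,u)\ge c\kappa^2$. By (6), some $b$ has $|A(g_b,u)|\ge c\kappa$. Since $\|Au\|=O(1)$, formula (6) also gives, for every $b$,
$$T_4[g_b\otimes u]=wA(g_b,u)\,A+O(\kappa).$$

Measure these three matrices to error $1$. As $|g_b\otimes u|^2=O(n)$, this takes $O(n^5)$ samples. Normalize the one of largest norm, and call it $Q$. Then $Q=\pm A/\kappa+O(1/\kappa)$. In particular $\|Q\|=1$, $\|Q\|_{op}=O(1/\kappa)$, and the numbers $q_i=\langle A_i,Q\rangle$ satisfy $|q_1-q_2|=\kappa+O(1)$.

*Step 3: solving for the parameters.* Consider the factors that contain $Q$ in the proof of Lemma 8.

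- The shortest cycle is $q_i=O(\kappa)$. Longer cycles are $O(1)$.
- A path with an end at $\mu_i$ is $O(1/\kappa)$.
- A path with two free ends is $O(1)$.

Also $\|A_i\|=O(\kappa)$. With $S_i=A_i+\mu_i\mu_i^T$, it follows that

$$0=T_2[Q]=\sum_iw_iq_i+O(1/\kappa),$$
$$T_4[Q^{\otimes2}]=\sum_iw_iq_i^2+O(1),\qquad T_6[Q^{\otimes3}]=\sum_iw_iq_i^3+O(\kappa),$$
$$T_3[Q]=\sum_iw_iq_i\mu_i+O(1),\qquad T_4[Q]=\sum_iw_iq_iS_i+O(1).$$

Estimate the last four quantities to error $1$. Since $|Q|^2\le n$, this takes $O(n^5)$ samples.

Let $q_i'=q_i-\sum_jw_jq_j$, and let $m_b=\sum_iw_i(q_i')^b$. We now know $m_2=\Theta(\kappa^2)$ to within $O(1)$, and $m_3$ to within $O(\kappa)$. The numbers $q_1',q_2'$ are the roots of
$$q^2-(m_3/m_2)\,q-m_2 .$$
Both have magnitude $\Theta(\kappa)$ and their signs are opposite, so we obtain them to within $O(1/\kappa)$. This gives $w_1=q_2'/(q_2'-q_1')$ to within $O(1/\kappa^2)$.

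Isotropy gives $\sum_iw_iS_i=0$ and $\sum_iw_i\mu_i=0$. Hence
$$\sum_iw_iq_iS_i=-q_2'S_1=-q_1'S_2,$$
and the same identity holds for the means. Dividing our estimates of $T_4[Q]$ and $T_3[Q]$ by the roots gives each $S_i$ and $\mu_i$ to within $O(1/\kappa)$. The same then holds for $\Sigma_i=I+S_i-\mu_i\mu_i^T$. This error is at most $\epsilon$ when $K_1$ is large. The constants in the sample counts can be chosen so that the total failure probability is below $1/3$.

*The non-adaptive version.* The only data-dependent objects in these queries are $u$ and $Q$, and both have norm $1$. Treat them as the tensor $S$ of Lemma 6(b). Then each matrix in Step 2 costs $O(n^6)$ samples, as do $T_4[Q]$ and $T_6[Q^{\otimes3}]$. The other estimates cost less. We make the queries for both outcomes of the test in advance, using the non-adaptive form of Proposition 13. The total is $O(n^6)$. □
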